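# On the Size of a Perturbation that Avoids Degeneracy

Claude

*Autonomous unpublished manuscript*

**Abstract.** The ϵ-perturbation method provides one vector which, added to the right-hand side, makes every linear program with $m$ independent rows, integer data and matrix entries bounded by $M$ nondegenerate, and creates no new feasible basis. We ask how small the common denominator of such a vector can be. The answer is $\Theta(m^2\log(M+1))$ bits, for all $m\ge2$ and $M\ge1$. For fixed $m$ and $M\to\infty$, the least denominator is $M^{(m-1)(m+2)/2+o(1)}$. This exponent is attained by a multiple of $(\epsilon,\dots,\epsilon^m)$ with $\epsilon$ of order $M^{-m/2}$.

**Keywords:** linear programming, degeneracy, perturbation, bit complexity, geometry of numbers.

## 1. Introduction

Megiddo and Chandrasekaran [11] showed that the parameter in the perturbation $(\epsilon,\dots,\epsilon^m)$ of Charnes [3] can be given a numerical value of polynomial size. Their value depends only on the number $m$ of rows and on a bound $M$ for the entries of the matrix. It leads to denominators of about $2m^2\log(mM)$ bits, whereas a subdeterminant of the matrix has only $O(m\log(mM))$ bits. Later applications, such as [8], also choose $\epsilon$ by bounding the roots of polynomials. Is the extra factor $m$ a defect of the geometric progression, or must every perturbation that depends only on $m$ and $M$ pay it?

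We show that it must be paid. For fixed $m$ we also determine the best exponent of $M$. The direction proposed by Charnes attains it, with an $\epsilon$ much larger than root bounds allow.

The problem reduces to finding the shortest integer vector that is not a linear combination of fewer than $m$ integer vectors with entries bounded by $M$. For 0–1 vectors, such combinations represent $m$ numbers as subset sums of fewer numbers. These representations were studied by Moulton [13], Develin [4] and Mills [12], and determinant estimates rule them out for rapidly growing sequences. Fukshansky [6] gives upper bounds for an integer point outside prescribed hyperplanes. Bárány, Harcos, Pach and Tardos [1] estimate how many unrestricted hyperplanes are needed to cover the lattice points of a body. Kane, Lovett and Rao [9] prove an exponential lower bound in a related problem, that of labeling a complete bipartite graph so that no cycle sums to zero.

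Our main contribution consists of two lower bounds, proved in Sections 4 and 5. The box principle gives a lower bound of order $m\log(M+1)$ bits, and we know of no better one in the literature. The results are collected in Theorem 6.1.

## 2. Preliminaries

Let $m\ge2$ and $M\ge1$ be integers. An integer vector or matrix is *$M$-small* if its entries lie in $[-M,M]$. We consider problems

$$(P)\qquad \text{Maximize } c^Tx\quad\text{subject to } Ax=b,\ x\ge0,$$

where $A\in\mathbb Z^{m\times n}$ is $M$-small of rank $m$ and $b\in\mathbb Z^m$. Call $\delta\in\mathbb Q^m$ *valid* if, for all such $A$ and $b$:

(a) $b+\delta$ is not a linear combination of fewer than $m$ columns of $A$;

(b) every basis $B$ with $B^{-1}(b+\delta)\ge0$ satisfies $B^{-1}b\ge0$.

These are the properties established in [11, Proposition 3.1 and Corollary 3.2(ii)]. Let $D(m,M)$ be the least positive integer $q$ such that $q\delta$ is integral for some valid $\delta$.

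A vector $v\in\mathbb Z^m$ is *$M$-generic* if it is not a linear combination of fewer than $m$ $M$-small vectors. Since the unit vectors $e_i$ are $M$-small, this means that $v$ lies in no hyperplane spanned by $M$-small vectors. Let $N(m,M)$ be the minimum of $|v|_\infty$ over $M$-generic $v$. We write $|\cdot|$ for the Euclidean norm and put $\Delta=(M\sqrt m)^m$.

**Proposition 2.1.** *If $v$ is $M$-generic and $q>(\Delta/M)|v|_\infty$ is an integer, then $v/q$ is valid. Moreover,*
$$M^{m-1}N(m,M)<D(m,M)\le m^{m/2}M^{m-1}N(m,M)+1 .$$

*Proof:* Let $B$ be a basis and $\beta=|\det B|$. By Cramer's rule and Hadamard's inequality, the coordinates of $\beta B^{-1}v$ are nonzero integers of absolute value less than $q$. Those of $\beta B^{-1}b$ are integers. Hence adding $v/q$ to $b$ makes every coordinate of $B^{-1}b$ nonzero and preserves the signs of the nonzero ones. This proves validity and the upper bound.

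Conversely, let $\delta=v/q$ be valid, with $v$ integral. Condition (a) with $b=0$ shows that $v$ is $M$-generic. Validity is preserved by permutations and sign changes of coordinates, so assume $0\le\delta_1\le\dots\le\delta_m$. Let $B$ have columns $e_1$ and $Me_j-e_{j+1}$ $(1\le j<m)$. The first row of $B^{-1}$ is $(1,M,\dots,M^{m-1})$. Apply (b) to $b=B(-1,K,\dots,K)^T$ with $K$ a large integer. We get $\sum_jM^{j-1}\delta_j<1$, so $q>M^{m-1}|v|_\infty$. ∎

We use three classical facts [2] about a lattice $\Gamma$ of rank $j$ with successive minima $\lambda_1\le\dots\le\lambda_j$. Here $C_j$ depends only on $j$.

- (Hermite) $\Gamma$ has a basis whose lengths have product at most $C_j\det\Gamma$.
- (Minkowski) $\lambda_1\cdots\lambda_j\le j^{j/2}\det\Gamma$.
- (Mahler) The dual lattice has a nonzero vector of length at most $C_j/\lambda_j$.

For nonzero $w\in\mathbb Z^m$, the lattice $w^\perp\cap\mathbb Z^m$ has determinant at most $|w|$. Its dual is the orthogonal projection of $\mathbb Z^m$ on $w^\perp$, and each of its bases extends to a basis of $\mathbb Z^m$.

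## 3. A shorter perturbation

**Proposition 3.1.** *If $t$ is a positive integer with $t(t-1)>\Delta$, then $(1,t,\dots,t^{m-1})^T$ is $M$-generic.*

*Proof:* Suppose the vector lies in the span of independent $M$-small vectors $a_1,\dots,a_{m-1}$. Their vector $w$ of cofactors is integral, nonzero and orthogonal to them, and $|w|\le(M\sqrt m)^{m-1}$. The polynomial $\sum_iw_iX^{i-1}$ vanishes at $t$, so it equals $(X-t)z(X)$ with $z(X)\in\mathbb Z[X]$.

Let $z,z'\in\mathbb Z^m$ be the coefficient vectors of $z(X)$ and $Xz(X)$. They are independent and of equal length, and $w=z'-tz$. Thus $a_j^Tz'=t\,a_j^Tz$ for all $j$. These numbers cannot all vanish, since the vectors orthogonal to all the $a_j$ form a line. Hence $t\le M\sqrt m\,|z|$. Also $(t-1)|z|\le|w|$. Together these give $t(t-1)\le\Delta$, a contradiction. ∎

Reversing the coordinates and applying Proposition 2.1, we obtain:

**Corollary 3.2.** *Let $t=\lceil\sqrt\Delta\,\rceil+1$, $\epsilon=1/t$ and $q=\lfloor\Delta t^{m-1}/M\rfloor+1$. Then $(t^m/q)(\epsilon,\dots,\epsilon^m)^T$ is valid and has common denominator $q$. The vector $(\epsilon^2,\dots,\epsilon^{m+1})^T$ is also valid.*

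For fixed $m$ we have $q=O(M^{(m-1)(m+2)/2})$, while the denominator in [11] exceeds $M^{m(2m-1)}$. When $M$ is small relative to $m$, counting gives a better bound.

**Proposition 3.3.** $N(m,M)\le(2M+1)^{m(m-1)}$.

*Proof:* At most $h=(2M+1)^{m(m-1)}$ hyperplanes are spanned by $M$-small vectors. Each contains at most $(h+1)^{m-1}$ points of $\{0,\dots,h\}^m$, so they do not cover this set. ∎

## 4. The exponent for a fixed number of rows

We show that the exponent $m(m-1)/2$ given by Proposition 3.1 for $N(m,M)$ is best possible. If $v$ is generic, every integer vector orthogonal to $v$ has an unusually good rational approximation. We interpolate these approximations by a polynomial, using the box principle as in Siegel's lemma. We then differentiate, following the idea behind the Grauert–Mülich theorem on vector bundles [7]. The outcome is a polynomial identity with coefficients too small to exist.

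Fix $m$ and an integer $d\ge1$. Let $r$ be a sufficiently large integer and put $L=r^{2d}$. In this section, "bounded" and the symbols $\ll,\gg$ refer to constants depending only on $m$ and $d$. Suppose that

$$v\text{ is }r^{m+1}L\text{-generic}\quad\text{and}\quad|v|_\infty\le\gamma L^{m(m-1)/2},\tag{1}$$

where $\gamma=1/(C_{m-1}\sqrt m)$. We shall reach a contradiction.

Take a Hermite basis $y_1,\dots,y_{m-1}$ of $v^\perp\cap\mathbb Z^m$, with lengths $R_1\le\dots\le R_{m-1}$. Their product is at most $L^{m(m-1)/2}$. Let $k\ge1$ be the least index with $R_1\cdots R_k\le L^{k(k+1)/2}$. For $i\le k$, minimality gives
$$R_i^{k-i+1}\le R_i\cdots R_k\le L^{(k+i)(k-i+1)/2},$$
so $R_i\le L^{(k+i)/2}$. If $k\ge2$, it also gives $R_k\ge R_1>L$. Let $Q_i=r^{d_i}$ be the largest power of $r$ with $Q_iR_i\le L^k$. Then

$$Q_i\ge L^{(k-i)/2},\qquad Q_iR_i>L^k/r,\qquad 0\le d_i\le2dk.\tag{2}$$

Introduce indeterminates $u_{ij}$ $(1\le i\le k,\ 0\le j\le d_i)$. Their number $\nu$ is bounded. Put
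$$f_i=\sum_{j=0}^{d_i}r^ju_{ij},\qquad y=\sum_{i=1}^kf_iy_i .$$

For a polynomial $F$ with scalar, vector or exterior-product values, let $\|F\|$ be the largest absolute value of a coefficient, *always in the variables $u$*. Thus $\|y\|\le L^k$. For scalar polynomials of bounded degree, compactness gives

$$\|F\|\,\|G\|\ll\|FG\|\ll\|F\|\,\|G\|.\tag{3}$$

**Proposition 4.1.** *Assume (1), and let $\eta=r^{-m}/L$. There are $z\in\mathbb Z[u]^m$ and $\theta\in\mathbb R[u]$ of bounded degree such that $y\wedge z\ne0$ and $\|z-\theta y\|\ll\eta$.*

*Proof:* Let $\kappa=m+1+2dm$, $\alpha=\kappa\nu+1$ and $U=\{1,\dots,\alpha\}^\nu$. For $p\in U$, the vector $y(p)$ is integral, nonzero and orthogonal to $v$. By (1), the last minimum of $y(p)^\perp\cap\mathbb Z^m$ exceeds $r^{m+1}L$. Mahler's theorem gives $z_p\in\mathbb Z^m$ and $\theta_p\in\mathbb R$ with
$$y(p)\wedge z_p\neq0,\qquad |z_p-\theta_py(p)|\ll\eta/r .$$
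Subtracting an integer multiple of $y(p)$ from $z_p$, we may assume $0\le\theta_p<1$.

For $\mu\in\mathbb Z^U$, let $\theta_\mu$ and $z_\mu$ be the polynomials of degree less than $\alpha$ in each variable that take the values $\mu_p\theta_p$ and $\mu_pz_p$ on $U$. Call a monomial *extreme* if one of its exponents is $\alpha-1$. There are at most $\nu\alpha^{\nu-1}$ of these.

For $\mu\in\{0,\dots,r\}^U$ we have $\|\theta_\mu\|\ll r$. Divide the range of each extreme coefficient of $\theta_\mu$ into $O(r^\kappa)$ intervals of length $\eta/L^k$. This makes $O(r^{\kappa\nu\alpha^{\nu-1}})$ boxes, fewer than the $(r+1)^{\alpha^\nu}$ choices of $\mu$. Subtracting two choices in one box, we get $\mu\ne0$ with $|\mu_p|\le r$ such that the extreme coefficients of $\theta_\mu$ have absolute value at most $\eta/L^k$.

Let $\theta$ be $\theta_\mu$ with its extreme terms deleted. Then $z_\mu-\theta y$ has degree less than $\alpha$ in each variable. Its value at $p\in U$ is
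$$\mu_p\big(z_p-\theta_py(p)\big)+(\theta_\mu-\theta)(p)\,y(p),$$
which has length $O(\eta)$. By interpolation, $\|z_\mu-\theta y\|\ll\eta$. Also, $y\wedge z_\mu$ is nonzero at any $p$ with $\mu_p\ne0$. Multiplying $z_\mu$ and $\theta$ by $((\alpha-1)!)^\nu$ clears the denominators in Lagrange's formula. ∎

By a *$j$-vector over* a ring $\mathcal R$ we mean an element of $\bigwedge^j\mathcal R^m$.

**Proposition 4.2.** *Assume (1). There are an integer $s$ with $1\le s<k$ and a nonzero $(s+1)$-vector $F$ over $\mathbb Z[f_1,\dots,f_k]$, of bounded degree, such that $y\wedge F=0$ and $\|F\|\ll L^{k-s}/r^2$.*

*Proof:* The derivations
$$\partial_{ij}=\frac{\partial}{\partial u_{ij}}-r\frac{\partial}{\partial u_{i,j-1}}\qquad(1\le j\le d_i)$$
annihilate $f_1,\dots,f_k$, and hence $y$. On polynomials of bounded degree they increase norms by a factor $O(r)$.

Start a list with $z_1=z$. Whenever some $\partial_{ij}z_l$ lies outside the $\mathbb Q(u)$-span of $y$ and the current list, append it. The process ends with $z_1,\dots,z_s$, where $1\le s\le m-1$. Each $z_l$ arises from $z$ by at most $m-2$ derivations. So $z_l=\theta_ly+w_l$, with $\theta_l\in\mathbb R[u]$ and $\|w_l\|\ll r^{m-2}\eta=1/(r^2L)$. Therefore
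$$W=y\wedge z_1\wedge\dots\wedge z_s=y\wedge w_1\wedge\dots\wedge w_s$$
is nonzero, has integer coefficients, and satisfies $\|W\|\ll L^{k-s}/r^2$. In particular, $s<k$.

By construction, each $\partial_{ij}W$ is a $\mathbb Q(u)$-multiple of $W$. Hence the ratios of the coordinates of $W$ are annihilated by every $\partial_{ij}$. Now $\mathbb Z[u]$ is also the polynomial ring in the $f_i$ and the $u_{ij}$ with $j\ge1$. In these variables, the $\partial_{ij}$ span the same space as the partial derivatives with respect to the $u_{ij}$, $j\ge1$. Thus the ratios belong to $\mathbb Q(f_1,\dots,f_k)$.

We can therefore write $W=gF$, where the coordinates of $F$ lie in $\mathbb Z[f_1,\dots,f_k]$ and have no common factor. They have none in $\mathbb Z[u]$ either, so $g\in\mathbb Z[u]$. Since $\|g\|\ge1$, (3) gives $\|F\|\ll\|W\|$. Finally, $y\wedge W=0$ implies $y\wedge F=0$. ∎

**Proposition 4.3.** *Let $1\le s<k$. Every nonzero $(s+1)$-vector $F$ over $\mathbb Z[f_1,\dots,f_k]$ of bounded degree with $y\wedge F=0$ satisfies $\|F\|\gg L^{k-s}/r$.*

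*Proof:* Suppose first that some monomial of $F$ has total degree at least two in $f_1,\dots,f_s$. Set $u_{ij}=0$ for all $j<d_i$, so that $f_i$ becomes $Q_iu_{i,d_i}$. Distinct monomials remain distinct. By (2), the given one acquires a coefficient of absolute value at least $L^{k-s}$, and we are done.

Otherwise put $\mathcal R=\mathbb Z[f_{s+1},\dots,f_k]$. Then $F=F_0+F_1$, where $F_0$ is defined over $\mathcal R$ and $F_1$ is homogeneous linear in $f_1,\dots,f_s$. Write $y=y'+y''$ with $y'=\sum_{i\le s}f_iy_i$. The part of $y\wedge F=0$ that is quadratic in $f_1,\dots,f_s$ reads $y'\wedge F_1=0$.

The $y_i$ are part of a basis of $\mathbb Z^m$. Hence the complex defined by $y'\wedge$ is a direct sum of Koszul complexes on the variables $f_1,\dots,f_s$ over $\mathcal R$. These are exact in positive polynomial degree [5, Chapter 17]. So $F_1=y'\wedge G_0$ for an $s$-vector $G_0$ over $\mathcal R$.

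The difference $F-y\wedge G_0$ is defined over $\mathcal R$, and its product with $y$ vanishes. So do its products with each of $y_1,\dots,y_s,y''$. Consequently
$$F-y\wedge G_0=\rho\,y''\wedge y_1\wedge\dots\wedge y_s=\rho\,y\wedge y_1\wedge\dots\wedge y_s$$
for some $\rho$ in the fraction field of $\mathcal R$. Reading coordinates in the same basis of $\mathbb Z^m$, we see that $\rho f_j\in\mathcal R$ for $s<j\le k$. If $s\le k-2$, this forces $\rho\in\mathcal R$. Put $h=1$ if $s\le k-2$, and $h=f_k$ if $s=k-1$. In either case
$$hF=y\wedge G$$
for a nonzero $s$-vector $G$ over $\mathcal R$.

We claim that $\|y\wedge G\|\gg L^k/r$. The unit vectors $y_i/R_i$ $(i<m)$ and $v/|v|$ have determinant bounded away from zero, so passing to this basis changes norms by bounded factors. In it, the nonzero coordinates of $y$ are the $R_if_i$, each of norm greater than $L^k/r$. Some coordinate $G_I$, $|I|=s$, has $\|G_I\|\gg1$. There are two cases.

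- Some $i\le s$ is not in $I$. In the coordinate $I\cup\{i\}$ of $y\wedge G$, the terms involving the variables of $f_i$ are exactly $\pm R_if_iG_I$.
- $I=\{1,\dots,s\}$. In the coordinate $I\cup\{k\}$, the terms free of the variables of $f_1,\dots,f_s$ are exactly $\pm R_kf_kG_I$.

In both cases (3) proves the claim.

If $h=1$, the proposition follows. If $s=k-1$, then $\|h\|=Q_k\le L^k/R_k<L^{k-1}$, so $\|F\|\gg L/r$, as required. ∎

**Corollary 4.4.** *For fixed $m$, $N(m,M)\ge M^{m(m-1)/2-o(1)}$ as $M\to\infty$.*

*Proof:* Propositions 4.2 and 4.3 show that (1) is impossible for large $r$. Take $r=\lfloor M^{1/(2d+m+1)}\rfloor$, so that $r^{m+1}L\le M$. Then $N(m,M)\gg M^{dm(m-1)/(2d+m+1)}$, and $d$ is arbitrary. ∎

## 5. A bound for every number of rows

Corollary 4.4 says nothing when $m$ grows and $M$ does not. We now give up the sharp exponent to obtain uniformity. All constants in this section, including those in $\ll$, are absolute.

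**Proposition 5.1.** *There are integers $m_0,L_0,J$ such that $N(m,2JL)>L^{m^2/100}$ for all integers $m\ge m_0$ and $L\ge L_0$.*

*Proof:* Suppose $v$ is $2JL$-generic and $|v|_\infty\le L^{m^2/100}$. We shall find $y\perp v$ for which $a^Ty$ takes many values as $a$ ranges over small vectors, and deduce that small vectors span $y^\perp$.

Let $k=\lceil m/2\rceil$. The minima of $v^\perp\cap\mathbb Z^m$ are at least 1, so Minkowski's theorem gives $\lambda_k^{m-k}\le m^{m/2}L^{m^2/100}$. For large $m$ it follows that $\lambda_k\le R:=L^{m/30}$. Choose independent $y_1,\dots,y_k$ of length at most $R$ in this lattice. Let $E$ be their span, $\Lambda=E\cap\mathbb Z^m$, and $\pi$ the orthogonal projection on $E$. Put
$$T=RL\sqrt m,\qquad H=2m^2TR .$$
For large $m$ we have $T\le L^{m/25}$ and $LH\le L^k$.

Let $a=a'-a''$, where $a',a''$ are independent and uniform in $\{0,\dots,L-1\}^m$. When $\pi a\ne0$, let $g(a)$ be the positive generator of $\{a^Ty:y\in\Lambda\}$, and let $\xi(a)=L\sqrt m/|\pi a|$. Both are at most $T$, since $1\le|a^Ty_i|\le R|\pi a|\le T$ for some $i$. When $\pi a=0$, set both to zero. As in Odlyzko [14], fixing all but $k$ suitable coordinates shows that $\Pr(\pi a=0)\le L^{-k}$.

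*Step 1: $\mathbb E\,g(a)^2\ll1$.* Let $g\ge2$. A basis of $\Lambda$ extends to one of $\mathbb Z^m$, so the natural map $\mathbb Z^m\to\operatorname{Hom}(\Lambda,\mathbb Z/g)\cong(\mathbb Z/g)^k$ is onto. Let $n_i$ be the index of the subgroup generated by the images of $e_1,\dots,e_{i-1}$ in that generated by the images of $e_1,\dots,e_i$. Then $n_i\le g$ and $\prod n_i=g^k$.

Given $a''$ and $a'_{i+1},\dots,a'_m$, membership of $a$ in the kernel confines $a'_i$ to at most one class modulo $n_i$. Hence
$$\Pr(g(a)=g)\le\prod_i\frac{\lceil L/n_i\rceil}{L}\le\prod_i\min(n_i,L)^{-1/2}\le\min(g,L)^{-k/2}.$$
The second inequality uses $\lceil L/n\rceil/L\le2/(n+1)\le n^{-1/2}$ for $n<L$. For the third, write $\min(g,L)=g^\beta$ and note that $\min(n_i,L)\ge n_i^\beta$. Thus
$$\mathbb E\,g(a)^2\le\sum_{g\ge1}g^{2-k/2}+T^3L^{-k/2}\ll1 .$$

*Step 2: $\mathbb E\,\xi(a)^2\ll1$.* Let $1\le\sigma\le L$. Consider the unit cubes centered at the values of $a$ with $\xi(a)\ge\sigma$. They lie in the product of a ball of radius $2L\sqrt m/\sigma$ in $E$ and a ball of radius $2L\sqrt m$ in $E^\perp$. Both dimensions are at least $m/3$, so this product has volume at most $L^m(C/\sigma)^k$ for a constant $C$. Each value of $a$ has probability at most $L^{-m}$. Therefore $\Pr(\xi\ge\sigma)\le(C/\sigma)^k$. For $L\ge C^2$,
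$$\mathbb E\,\xi^2\le1+\int_1^L2\sigma\min\{1,(C/\sigma)^k\}\,d\sigma+T^2(C/L)^k\ll1 .$$

*Step 3: choice of $y$.* If $\pi a\ne0$, the lattice $\Lambda_a=\Lambda\cap a^\perp$ has rank $k-1$ and determinant $|\pi a|\det\Lambda/g(a)$. Its real span is generated by the vectors $(a^Ty_i)y_j-(a^Ty_j)y_i$, of length at most $2TR$. So both $\Lambda$ and $\Lambda_a$ have covering radius at most $mTR=H/(2m)$. For each of them, the number of points in the ball of radius $H$ is therefore within a factor 2 of the volume divided by the determinant.

Choose $y$ uniformly among the nonzero points of $\Lambda$ in this ball, independently of $a$. The volumes of the unit balls in dimensions $k-1$ and $k$ have ratio $O(\sqrt m)$. Hence, for fixed $a$ with $\pi a\neq0$,
$$\Pr_y(a^Ty=0)\ll\frac{\sqrt m\,g(a)}{H|\pi a|}=\frac{g(a)\xi(a)}{LH}.$$
Average over $a$, using Steps 1 and 2, the Cauchy–Schwarz inequality and $L^{-k}\le1/(LH)$. We can then fix $y$ with $\Pr_a(a^Ty=0)\ll1/(LH)$.

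The variable $a^Ty$ is a difference of two independent, identically distributed variables, so no value is more likely than zero. Its variance is at most $L^2H^2/6$. By Chebyshev's inequality it takes $\gg LH$ distinct values in $[-LH,LH]$.

*Step 4: the contradiction.* Since $v\in y^\perp$, the $2JL$-small vectors of $y^\perp$ do not span $y^\perp$. So some real vector $z$, not parallel to $y$, is orthogonal to all of them. Consider the planar set
$$S=\{(a^Ty,a^Tz):a\text{ is }L\text{-small},\ |a^Ty|\le LH\}.$$
It contains the images of $0,e_1,\dots,e_m$, so it is not collinear. By Step 3, $|S|-2\ge|S|/3\gg LH$.

We estimate the $J$-fold sumset $S+\dots+S$ by triangulation (compare [10]). There are at least $|S|-2$ triangles with vertices in $S$ and disjoint interiors. Each, dilated by $J$, has at least $\binom{J-1}2$ points of the sumset in its interior. On the other hand, two points of the sumset with the same first coordinate coincide, by the choice of $z$. Thus
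$$\binom{J-1}{2}(|S|-2)\le2JLH+1 .$$
None of the constants above depends on $J$, so this fails for a large constant $J$. ∎

**Corollary 5.2.** *There is a constant $\gamma_0>0$ such that $N(m,M)\ge(M+1)^{\gamma_0m^2}$ for all $m\ge2$ and $M\ge1$.*

*Proof:* Choose an integer $M_0$ such that $\lfloor M/(2J)\rfloor\ge\max(L_0,\sqrt{M+1})$ for $M\ge M_0$. For these $M$ and for $m\ge m_0$, Proposition 5.1 gives $N(m,M)\ge(M+1)^{m^2/200}$.

Next let $M<M_0$ and let $m$ be large. Divide the coordinates into $l=\lfloor m/M_0\rfloor$ groups of size at least $M_0$, and let $\phi:\mathbb Z^m\to\mathbb Z^l$ add the coordinates in each group. Every $M_0$-small vector is the image of a 1-small vector, and $\ker\phi$ is spanned by $m-l$ vectors $e_i-e_j$. Hence $\phi$ maps 1-generic vectors to $M_0$-generic ones. This gives
$$N(m,M)\ge N(m,1)\ge N(l,M_0)/m\ge(M_0+1)^{l^2/200}/m,$$
which suffices for large $m$.

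The remaining values of $m$ are bounded, and for them we use $N(m,M)\ge M+1$. ∎

## 6. The least denominator and its consequences

Propositions 2.1, 3.1 and 3.3 and Corollaries 4.4 and 5.2 now yield the answer to our question.

**Theorem 6.1.**

(i) *For all $m\ge2$ and $M\ge1$, both $\log N(m,M)$ and $\log D(m,M)$ are $\Theta(m^2\log(M+1))$, with absolute constants.*

(ii) *For fixed $m\ge2$ and $M\to\infty$,*
$$N(m,M)=M^{m(m-1)/2+o(1)},\qquad D(m,M)=M^{(m-1)(m+2)/2+o(1)}.$$
*The perturbation with denominator $q$ in Corollary 3.2 attains the latter exponent.*

**Corollary 6.2.** *There is $\gamma_1>0$ such that, for all large $m$, any $m$ integers of absolute value at most $2^{\gamma_1m^2}$ are subset sums of one list of $m-1$ rational numbers. The order $m^2$ is best possible.*

*Proof:* Let $l=\lfloor m/2\rfloor$ and $\phi(v)=(v_i-v_{l+i})_{i\le l}$. Every 1-small vector is the image of a 0–1 vector, and $\ker\phi$ is spanned by $m-l$ such vectors. So if $2|v|_\infty<N(l,1)$, then $v$ is a rational combination of $m-1$ vectors with entries 0 and 1. The coefficients form the list. Now apply Corollary 5.2 and, for the last assertion, Proposition 3.3. ∎

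**Remark 6.3.** A valid perturbation may destroy feasibility. The remedy of [11], a shift along $Ae$ with $e=(1,\dots,1)^T$, costs only $O(m\log(mM)+\log n)$ further bits. Let $v$ be $M$-generic, take integers $K>(\Delta/M)|v|_\infty$ and $q>K(n\Delta+1)$, and replace $b$ by $b+(KAe+v)/q$.

For every basis $B$, the coordinates of $|\det B|\,B^{-1}(KAe+v)$ are integers not divisible by $K$, of absolute value less than $q$. So (a) and (b) hold as in Proposition 2.1. Since $|B^{-1}v|_\infty<K$, the vector $KAe+v$ is a nonnegative combination of the columns, and feasibility is preserved. The dual constraints are unchanged. Hence boundedness is preserved, and optimal bases of the new problem are optimal in $(P)$.

**Remark 6.4.** The lower bounds concern one perturbation serving all matrices with given $m$ and $M$. They do not apply to one chosen after inspecting $A$, or to a random one that may fail. A single matrix spans at most $n^{m-1}$ hyperplanes, so the argument of Proposition 3.3 gives it a perturbation with a denominator of $O(m\log(nM))$ bits.

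**Remark 6.5.** Corollary 3.2 attains the order in Theorem 6.1(i) when $M\ge m$. For bounded $M$ it uses $\Theta(m^2\log m)$ bits, and we obtain $O(m^2)$ only by counting. We have not found a polynomial-time construction in that range, nor decided whether the factor $M^{o(1)}$ in (ii) can be replaced by a constant depending on $m$.
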